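\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\df}{def}

\title{Optimal moral graph triangulation needs exponential time\\ at maximum degree three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of junction tree inference on a Bayesian network depends on how its moral graph is triangulated. Optimal triangulation is known to be NP-complete for the minimum fill-in, treewidth and total states criteria. This paper proves that all three problems remain NP-complete on moral graphs of maximum degree three, with binary variables and at most two parents per variable. It also proves that, under the Exponential Time Hypothesis, each of them needs time $2^{\Omega(N)}$ on such graphs with $N$ vertices. The degree, the number of parents and the order of the exponent are best possible. For minimum fill-in the time bound is new even without a restriction on the degree. For treewidth it was known only on dense graphs.
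\end{abstract}

\section{Introduction}

The junction tree algorithm of \citet{ls} prepares a Bayesian network for exact inference by moralizing it, triangulating the moral graph and arranging the maximal cliques in a tree. The triangulation determines the sizes of the tables that the algorithm handles. Three measures of its quality lead to three decision problems:
\begin{itemize}
\item minimum fill-in: can the graph be triangulated by adding at most $\lambda$ edges?
\item treewidth: is there a triangulation whose cliques have at most $\omega+1$ vertices?
\item total states: is there a triangulation whose maximal cliques have at most $\delta$ joint states in total?
\end{itemize}
All variables in this paper are binary, so a clique $C$ has $2^{|C|}$ states.

For arbitrary graphs these problems were studied by \citet{yan}, \citet{acp} and \citet{wen}. \citet{lak} observed that the graphs in those reductions are not moral, and adapted the reductions to show NP-completeness for moral graphs. Their instances consist of two large cliques with edges between them. This leaves open how hard the problems are for sparse networks, and how much time they need.

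The strongest related results that we know are the following, where $N$ is the number of vertices and ETH is the Exponential Time Hypothesis. Treewidth is NP-complete on cubic graphs \citep{cubic}. Building on \citet{openai}, \citet{bonb} showed that it is NP-hard to approximate there within any constant. Both reductions enlarge the instance polynomially, so they do not give a tight time bound. \citet{bona} proved that treewidth needs time $2^{\Omega(N)}$ under ETH, using graphs with $\Theta(N^2)$ edges. For minimum fill-in, \citet{cs} improved on \citet{blz} by excluding time $2^{O(N^{1-\gamma})}$ for every $\gamma>0$ under ETH. They point out that their reductions, like the earlier ones, do not apply to sparse graphs. \citet{bf} proved the total states problem NP-hard on bipartite and on co-bipartite graphs.

Call a graph a \emph{subcubic moral graph} if it has maximum degree at most three and is the moral graph of a network with at most two parents per variable. This paper proves the following (Theorems \ref{th:fill}, \ref{th:tw} and \ref{th:states}).
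\begin{quote}
\emph{On subcubic moral graphs, the minimum fill-in, treewidth and total states problems are NP-complete. If ETH holds, there is an $\varepsilon>0$ such that none of them can be solved on these graphs in time $O(2^{\varepsilon N})$.}
\end{quote}
The bounds are tight. All three problems can be solved in time $2^{O(N)}$ on every graph \citep{fktv,bf}. If the maximum degree is two, or if no variable has two parents, the moral graph is already triangulated. Measured in the number $|E|$ of edges, the bounds of Bonnet and of Cao and Sandeep are at most $2^{\Omega(\sqrt{|E|})}$, while ours is $2^{\Omega(|E|)}$. The proofs also show that the total states of a subcubic moral graph are NP-hard to approximate within a factor $2^{\Omega(N)}$.

We use the idea of \citet{bona} that three large cliques force a bag containing a vertex cover. As in \citet{cs}, padding makes the size of this cover dominate the fill-in. Replacing cliques by sparse, well connected graphs goes back to \citet{bt}, whose grids have quadratic size. The main work here is to make the replacement with linear size and without losing the answer. For minimum fill-in, the replacement has quadratic fill-in of unknown value, while the answer changes the optimum only by a linear amount.

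Section \ref{sec:pre} gives the definitions and general tools. Section \ref{sec:main} builds a common starting instance and then treats the three problems in turn.

\section{Preliminary}\label{sec:pre}

Graphs are finite, simple and undirected unless stated otherwise. A \emph{triangulation} of $G$ is a chordal supergraph on the same vertices. For $K\subseteq V(G)$, the graph $G+K$ is obtained by making $K$ a clique. Constants hidden by $O(\cdot)$ are absolute, and those hidden by $O_d(\cdot)$ may depend on $d$.

\begin{definition}
The \textbf{moral graph} of a directed acyclic graph joins two vertices if one is a parent of the other or if they have a common child.
\end{definition}

\begin{definition}
A \textbf{model} of $G$ is a tree $T$ with a non-empty subtree $T_v$ for each vertex $v$, such that adjacent vertices have intersecting subtrees. Two vertices \textbf{meet} if their subtrees intersect. The \textbf{bag} of a node $t$ of $T$ is $\{v: t\in T_v\}$. The \textbf{cost} $c(G)$ is the least number of meeting pairs in a model of $G$.
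\end{definition}

The meeting pairs of a model form a triangulation, and every triangulation arises in this way \citep{gav}. Hence the minimum fill-in of $G$ is $c(G)-|E(G)|$. Pairwise intersecting subtrees have a common node (the Helly property). So every clique lies in a bag, and every maximal clique of the triangulation is a bag. The subtrees of a connected vertex set have a connected union. We write $[s,t]$ for the path between two nodes. The \emph{median} of three nodes is the node that lies on all three paths between them.

\begin{definition}
A bipartite graph is a \textbf{chain graph} if the neighbourhoods of the vertices on one side are nested. For a bipartite graph $B$ with given sides, $\chi(B)$ is the least number of edges of a chain graph that contains $B$ and has the same sides.
\end{definition}

In a chordal graph, the edges between two disjoint cliques form a chain graph, because two incomparable neighbourhoods would give a chordless $4$-cycle \citep{yan}. Deleting a vertex of $B$ lowers $\chi(B)$ by at most $|V(B)|$, since the vertex can be put back adjacent to the whole opposite side.

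\begin{definition}
A graph $G^+$ with $V(G)\subseteq V(G^+)$ is a \textbf{$q$-refinement} of $G$ if
\begin{enumerate}
\item $G$ is obtained from $G^+$ by contracting disjoint connected \textbf{branch sets}, one containing each vertex of $G$;
\item every component of $G^+-V(G)$ has at most $q$ vertices, and its neighbourhood is a clique of $G$ with at most $q$ vertices.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:refine}
Let $G^+$ be a $q$-refinement of $G$. Taking unions over branch sets turns a model of $G^+$ into a model of $G$, with no larger bags and no more meeting pairs. A model of $G$ extends to a model of $G^+$ by adding one leaf, with a bag of size at most $2q$, for each component of $G^+-V(G)$. Moreover,
\[
c(G)\le c(G^+)\le c(G)+2q\,|V(G^+)\setminus V(G)|.
\]
\end{lemma}
\begin{proof}
The first statement is immediate. For the second, the neighbourhood of a component lies in some bag. Attach to that node a leaf whose bag is the component together with its neighbourhood. Every new meeting pair involves a new vertex, and a new vertex meets fewer than $2q$ others.
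\end{proof}

We describe most graphs by a list of cliques. Two vertices are then adjacent if they lie in a common listed clique.

\begin{definition}
To \textbf{expand} a listed clique $Q$, remove it from the list. At each $v\in Q$ attach a path of new vertices $v_u$, one for each $u\in Q\setminus\{v\}$, and add all edges $v_uu_v$.
\end{definition}

The new vertices have degree at most three, and each member of $Q$ receives one edge. Expanding any number of listed cliques of size at most $q$ gives a $q^2$-refinement. The next lemma lets us ignore morality until the last step of each reduction.

\begin{lemma}\label{lm:moral}
From a graph $F$ of maximum degree at most three one can construct in polynomial time a subcubic moral graph $F^*$ with at most $6|V(F)|$ vertices. It is a $3$-refinement of $F$. Its minimum fill-in is that of $F$ plus twice the number of edges of $F$ that lie on cycles.
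\end{lemma}
\begin{proof}
Replace each edge $e=uv$ by new vertices $u_e,v_e,z_e$ and the arcs $u\to u_e\to z_e\leftarrow v_e\leftarrow v$. This network is acyclic and has at most two parents per vertex. Its moral graph $F^*$ is obtained by subdividing each edge twice and joining $z_e$ to both subdividing vertices. This gives all claims except the last.

Adding a vertex whose neighbourhood is a clique does not change the minimum fill-in. Neither does subdividing a bridge, as minimum fill-in is additive over blocks. Now subdivide an edge $uv$ of a cycle by a vertex $s$. The cost rises by at most two, because $s$ can be attached to $u$ and $v$ in a triangulation of the old graph. In a triangulation of the new graph, $su$ lies on a cycle and hence in a triangle. Contracting $su$ therefore gives a triangulation of the old graph with at least two fewer edges. So the cost rises by exactly two and the fill-in by exactly one.
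\end{proof}

A \emph{$2$-lift} of a graph has two copies of each vertex, and a perfect matching between the copies of $u$ and the copies of $v$ for each edge $uv$.

\begin{theorem}[\citealp{bl}]\label{th:bl}
For each $d\ge3$ there is an infinite sequence of $d$-regular graphs, each a $2$-lift of the previous one and constructible in time polynomial in its size, in which all eigenvalues other than the largest have absolute value $O(\sqrt{d\log^3d})$.
\end{theorem}

From now on $Y$ is a graph of this sequence, $m=|V(Y)|$ and $h=d/4$. We take $d$ so large that $h\ge10$ and the eigenvalue bound is at most $d/25$. The expander mixing lemma says that the number of adjacent pairs in $U\times U'$ differs from $d|U||U'|/m$ by at most $(d/25)\sqrt{|U||U'|}$. It gives:
\begin{enumerate}[label=E\arabic*.]
\item If $|U|\le m/2$, then at least $h|U|$ edges leave $U$.
\item Any two disjoint sets of size at least $m/20$ are joined by an edge.
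\item If $|U|\le m/20$, then $U$ has at least $3|U|$ neighbours outside $U$.
\end{enumerate}
For E1 take $U'=U$. For E3 let $U'$ be $U$ together with its neighbours, so that there are $d|U|$ pairs.

\begin{lemma}\label{lm:shadow}
Let $\pi$ map $V(Y)$ to the nodes of a tree $T$. Let $t$ be a centroid of $\pi$, that is, a node such that each component of $T-t$ receives at most $m/2$ vertices. For every subtree $J$,
\[
|\{y: [\pi(y),t]\cap J\ne\emptyset\}|\le\frac2h\,|\{yy'\in E(Y): [\pi(y),\pi(y')]\cap J\neq\emptyset\}|.
\]
\end{lemma}
\begin{proof}
Suppose $t\notin J$, and let $u$ be the node of $J$ nearest to $t$. The set on the left is $U=\{y: u\in[\pi(y),t]\}$, and $|U|\le m/2$. The path of every edge leaving $U$ contains $u$, so E1 applies.

Suppose $t\in J$. Partition $V(Y)$ into the preimages of the components of $T-t$ and the single vertices mapped to $t$. By E1 at least $hm/2$ edges join different parts, and their paths contain $t$.
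\end{proof}

\section{Optimal moral graph triangulation}\label{sec:main}

We use two facts about 3SAT. First, ETH implies that for some $s>0$ no algorithm decides formulas with $L$ clauses in time $O(2^{sL})$ \citep{ipz}. Second, for some $\eta>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies an $\eta$ fraction of the clauses, even if each variable occurs five times \citep{feige}. We call the latter \emph{gap formulas}.

The reductions pass through a regular form of one-in-three satisfiability \citep{sch,gon}.

\medskip\noindent
\textbf{CUBIC EXACT SATISFIABILITY}\\
INSTANCE: $n$ variables, where $3$ divides $n$, and a list $\varphi$ of $n$ equations $x+y+z=1$. Each equation has three distinct variables, and each variable is in exactly three equations.\\
QUESTION: Is there a solution with values in $\{0,1\}$?
\medskip

Equations may be repeated. Let $\df(\varphi)$ be the least number of equations violated by a $0/1$ assignment. It is additive over disjoint copies. The next lemma uses standard gadgets. We include it because the size and the gap both matter.

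\begin{lemma}\label{lm:source}
A 3CNF formula $\psi$ with $L$ clauses can be transformed in polynomial time into an instance $\varphi$ with $n=O(L)$, such that $\df(\varphi)=0$ if and only if $\psi$ is satisfiable. If $\psi$ is an unsatisfiable gap formula, then $\df(\varphi)=\Omega(n)$.
\end{lemma}
\begin{proof}
Auxiliary variables are new in each gadget. For each variable $x$ introduce $\bar x$ and require
\[
x+\bar x+f=f+a+b=f+a+b'=a+b+b'=1.
\]
This is solvable exactly when $\bar x=1-x$. For each clause $\ell_1\vee\ell_2\vee\ell_3$ require
\[
\bar\ell_1+a+b=b+\ell_2+b'=b'+a'+\bar\ell_3=1.
\]
This is solvable exactly when the clause is true.

Now repeat every equation three times. For a variable with $3k$ occurrences take a connected loopless cubic multigraph with $3k$ edges. Each edge is a new variable and replaces one occurrence. At each vertex of the multigraph introduce $a,b$ and require $y+a+b=1$ for its three edges $y$. These equations are solvable exactly when all $3k$ copies agree. Every variable now occurs three times, so there are as many equations as variables. Three disjoint copies of the system make $n$ divisible by three.

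If occurrences in $\psi$ are bounded, each violated equation invalidates the above reasoning for only $O(1)$ clauses. So some assignment falsifies only $O(\df(\varphi))$ clauses of $\psi$.
\end{proof}

By taking further copies we may assume that $n$ exceeds any given constant. From $\varphi$ we build a multigraph $D$ with edge colours in $\mathbb Z_3$. Its vertices are called \emph{sites}.
\begin{enumerate}[label=D\arabic*.]
\item Each variable is a site with nine loops of colour $2$.
\item For each equation and each of the six orderings $(x_1,x_2,x_3)$ of its variables, add a \emph{test site}. For $k=1,2,3$, join $x_k$ to the test site by a new path with edges $e_0,\dots,e_{2k}$, called a \emph{wire}. The edge $e_l$ has colour $l \bmod 3$.
\end{enumerate}
Then $D$ has $99n$ edges. A variable site has $18$ edge ends of colour $0$ and $18$ of colour $2$. At each of the other $78n$ sites the edges have distinct colours.

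A set $I\subseteq E(D)$ is \emph{stable} if no two of its edges with different colours share a site. Maximizing $|I|$ is the edge-coloured clustering problem of \citet{angel}. The connected components of a stable set are its \emph{clusters}. A cluster has one colour and at most $18$ edges.

\begin{lemma}\label{lm:stable}
Every stable set has at most $48n$ edges. If $\df(\varphi)=0$, there is one with $48n$ edges. If there is one with $48n-j$ edges, then $\df(\varphi)\le6j$.
\end{lemma}
\begin{proof}
A stable set has at most $18$ edge ends at a variable site and at most one at any other site. Call a site \emph{full} if its bound is attained. The bounds sum to $96n$, which proves the first claim.

Given a solution, take the even-numbered edges on the wires of true variables. For false variables take the loops and the odd-numbered wire edges. This set is stable and all sites are full.

Now let $|I|=48n-j$. At most $2j$ sites are not full. Call a variable true if $I$ has an edge of colour $0$ at its site. Call an equation \emph{good} if all sites on its $18$ wires, including their ends, are full. At most $6j$ equations are not good. The wires of a good equation alternate in and out of $I$, so the last edge of such a wire is in $I$ exactly when its variable is true. The test sites are full, so the equation holds.
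\end{proof}

\subsection{Minimum fill-in}

We first encode $D$ in a graph with three large cliques, and then replace these cliques. The encoding begins with two steps.
\begin{enumerate}[label=F\arabic*.]
\item The edges of $D$ are vertices of $G$. The edges at each site form a listed clique.
\item Each $v\in E(D)$ receives four new vertices of its own colour, called its \emph{ports}. Together with $v$ they form a listed clique.
\end{enumerate}
These vertices form the \emph{core}. Let $P_i$ be the set of ports of colour $i$, and let $P=P_0\cup P_1\cup P_2$. Each port in $P_i$ has a path to $P_{i+1}$ whose interior consists of at most three elements of $E(D)$. Fix one such \emph{route} for each port. Degrees in the core are bounded, so there is an absolute constant $r\ge2$ such that no vertex lies on more than $r$ routes. Let $p\ge n$ be a parameter.
\begin{enumerate}[label=F\arabic*.,start=3]
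\item For each $i\in\mathbb Z_3$ add $p$ \emph{units} of type $i$. A unit is a listed clique of new vertices. It consists of a \emph{body} of $r$ vertices of colour $i$ and one \emph{tip} of colour $i+1$. This completes $G$.
\item Let $K_i$ consist of the ports and unit vertices of colour $i$, and let $G'=G+K_0+K_1+K_2$.
\end{enumerate}

One violated equation will cost $\Omega(p)$ meeting pairs, while the core alone has $\Theta(n^2)$ of them. To keep $p$ linear in $n$, we need the contribution of the core to be nearly independent of the assignment.

For a stable set $I$, let $B_i(I)$ be the following bipartite graph with sides $E(D)\setminus I$ and $P_i$. An edge $v\notin I$ is joined to its own ports if it has colour $i$. It is also joined to all ports of every cluster of colour $i$ with which it shares a site.

\begin{lemma}\label{lm:types}
There are bipartite graphs $B_0,B_1,B_2$ with $O(n)$ vertices, depending only on $n$, with the following property. If $I$ is stable and $|I|=48n-j$, then $B_i(I)$ and $B_i$ become isomorphic, respecting sides, after $O(j)$ vertices are deleted from each.
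\end{lemma}
\begin{proof}
Use the truth values and good equations from the proof of Lemma \ref{lm:stable}. Call a variable good if its three equations are good. The \emph{break} of a wire of a good equation is its first edge outside $I$. This is $e_1$ if the variable is true and $e_0$ if it is false. In both cases a break of colour $a$ has a cluster of colour $a-1$ on the variable's side and a cluster of colour $a+1$ on the other side.

Fix $i$. A good variable \emph{owns} its loops and its wire edges up to and including the breaks. A good equation owns its wire edges after the breaks. As an exception, breaks of colour $i-1$ are owned by the equation. A port has the same owner as its edge.

By the colours just listed, the neighbours of a break in $B_i(I)$ lie on its owner's side. Clusters do not cross breaks. So no edge of $B_i(I)$ joins vertices with different owners. The subgraph owned by a good variable depends only on its truth value. All good equations own isomorphic subgraphs, because each has one true variable and all six orderings are present.

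Let $B_i$ be the disjoint union of $n/3$ copies of the subgraph of a true variable, $2n/3$ copies of that of a false variable, and $n$ copies of that of an equation. Only $O(j)$ vertices of $B_i(I)$ have no owner, and only $O(j)$ variables and equations are not good. Each variable is in three equations, so counting true occurrences shows that $n/3\pm O(j)$ variables are true. The claim follows.
\end{proof}

Define two numbers that depend only on $n$ and $p$:
\begin{align*}
c_1&=\Big[3\tbinom{(r+1)p}{2}+3rp+3r\tbinom p2+3p^2\Big]+p\big[(r+2)|P|+153n\big],\\
c_2&=\tbinom{51n}{2}+\sum_i\Big(\tbinom{|P_i|}{2}+\chi(B_i)\Big)=O(n^2).
\end{align*}

\begin{lemma}\label{lm:core}
There is an absolute constant $M_0$ such that $c(G')\ge c_1+c_2+p\,\df(\varphi)/12$ whenever $p\ge M_0n$. If $\df(\varphi)=0$, then $c(G')\le c_1+c_2+O(n)$.
\end{lemma}
\begin{proof}
Take any model of $G'$. Let $t_i$ be a node whose bag contains $K_i$, and let $t$ be the median of $t_0,t_1,t_2$. A vertex is \emph{central} if it is in the bag of $t$. The \emph{claw} is the union of the three paths $[t_i,t_{i+1}]$.

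A unit $U$ of type $i$ lies in some bag. Let $u$ be the node of $[t_i,t_{i+1}]$ nearest to that bag. Then the subtree of every body vertex contains $[t_i,u]$, and the subtree of the tip contains $[u,t_{i+1}]$. We count three kinds of meeting pairs.

\emph{Pairs of unit vertices.} There are $3\binom{(r+1)p}2$ pairs of equal colour, and $3rp$ further pairs inside units. For two units of the same type, the body of one meets the tip of the other, which gives $r$ pairs.

Put $\xi(U)=0$ if the tip of $U$ is central and $\xi(U)=1$ otherwise. In the second case the whole body is central. Units $U,U'$ of types $i,i+1$ give at least $1+\xi(U)-\xi(U')$ pairs of different colours. Indeed, if $\xi(U)=1$, the $r\ge2$ body vertices of $U$ meet a central vertex of $U'$, and $U'$ has no vertex of colour $i$. If both values are $0$, the tips meet. In the remaining case the bound is $0$. These bounds sum to $3p^2$. This accounts for the first bracket of $c_1$.

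\emph{Pairs of a unit vertex and a core vertex.} Fix $U$ of type $i$ with its node $u$. A port in $P_i$ meets the $r$ body vertices, and also the tip if it is in the bag of $u$. Any other core vertex whose subtree intersects $[t_i,t_{i+1}]$ meets at least one vertex of $U$, and it meets $r$ more if it is in the bag of $u$. The route of every port in $P_i$ has a vertex in the bag of $u$. Hence the number of ports in $P_i$ outside this bag is at most $r$ times the number of core vertices outside $P_i$ in it. So $U$ contributes at least $r|P_i|$ plus the number of core vertices whose subtrees intersect $[t_i,t_{i+1}]$.

Let $w(x)$ be the number of the three paths that $T_x$ intersects. All units together contribute at least $p\,(r|P|+\sum_xw(x))$, where $x$ ranges over the core. We have $w(x)=3$ if $x$ is central. We have $w(x)\ge2$ if $T_x$ intersects the claw, as it does for every port.

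Let $I$ consist of the non-central $v\in E(D)$ that have a non-central port. If such a $v$ has colour $i$, then $T_v$ lies in the component of $T-t$ containing $t_i$. Different colours give different components, so $I$ is stable. Write $|I|=48n-j_1$ and $S=E(D)\setminus I$. Let $j_2$ count the non-central members of $S$. Each of these has four central ports. Let $j_3$ count the members of $I$ whose subtrees intersect the claw, and put $j=j_1+j_2+j_3$. Then
\[
\sum_xw(x)\ge2|P|+3(51n+j_1)+j_2+2j_3\ge2|P|+153n+j.
\]
So the first two kinds give at least $c_1+pj$ pairs.

\emph{Pairs of core vertices.} Let $S'$ be the central part of $S$. It contains at least $\binom{51n}2-O(jn)$ meeting pairs, and $P_i$ contains $\binom{|P_i|}2$. The meeting pairs between $S'$ and $P_i$ form a chain graph.

Consider a cluster whose subtrees all avoid the claw. Their union lies in one component of $T$ minus the claw. Every port of the cluster, and every member of $S'$ sharing a site with it, intersects both this union and the claw. So all of them are in the bag of the node where that component is attached to the claw.

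Thus the chain graph contains $B_i(I)$ with $O(j)$ vertices removed, namely $S\setminus S'$ and the ports of at most $j_3$ clusters. By Lemma \ref{lm:types} it has at least $\chi(B_i)-O(jn)$ edges. The core therefore gives at least $c_2-O(jn)$ pairs.

For large $M_0$ the total is at least $c_1+c_2+pj/2$. By Lemma \ref{lm:stable}, $j\ge j_1\ge\df(\varphi)/6$. This proves the lower bound.

For the upper bound take a stable set $I$ with $48n$ edges, and let $S=E(D)\setminus I$. Then $B_i(I)$ is isomorphic to $B_i$. Choose a chain supergraph of $B_i(I)$ with $\chi(B_i)$ edges, and order $P_i$ by decreasing neighbourhood in it. Let $T$ consist of a centre and three paths, called legs. Going outwards, leg $i$ has a node for each port of $P_i$ in this order, and then a node for each unit of type $i$. Assign subtrees as follows.
\begin{itemize}
\item A port or body vertex extends from its node to the end of its leg.
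\item The tip of a unit of type $i$ extends from its node through the centre to the end of leg $i+1$.
\item A member of $S$ occupies the centre and the nodes of its neighbours in the three chain graphs.
\end{itemize}
This is a model of $G'-I$. Two units of the same type give $r$ pairs of different colours, and two units of different types give one. The body of a unit of type $i$ meets exactly $P_i$ in the core, and its tip meets exactly $P_i\cup P_{i+1}\cup S$. So there are exactly $c_1+c_2$ meeting pairs.

By the definition of $B_i(I)$, the neighbours of each cluster meet pairwise. Add a leaf whose bag holds the cluster and its neighbours. Over all clusters this adds $O(n)$ pairs.
\end{proof}

The graph $\Gamma$ that replaces a large clique is built from two copies of $Y$.
\begin{enumerate}[label=F\arabic*.,start=5]
\item For $k=1,2$ and $e\in E(Y)$ create a vertex $e^k$. These vertices form \emph{layer} $k$. For $y\in V(Y)$ create a \emph{rung} $a_y$ and vertices $b_y^1,\bar b_y^1,b_y^2,\bar b_y^2$. Let $A$ be the set of rungs.
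\item List the triangles $\{a_y,b_y^k,\bar b_y^k\}$ and the cliques $C_y^k=\{b_y^k,\bar b_y^k\}\cup\{e^k: y\in e\}$. Expand every $C_y^k$, and call the result $\Gamma$.
\end{enumerate}
Let $\Lambda$ be the graph on the layers and rungs with the cliques $\{a_y\}\cup\{e^k:y\in e\}$. It is the line graph of two copies of $Y$ joined by a perfect matching. The graph $\Gamma$ is an $O(d^2)$-refinement of $\Lambda$. The branch set of $a_y$ includes its four $b$-vertices and their attached paths. In the same way, $\Gamma+A$ refines $\Lambda+A$.

The next two proofs read a model as a placement of $Y$ in a tree, as is usual for line graphs \citep{hw}. Given a model of $\Gamma$, let $\hat T_v$ be the union of the subtrees of $v$ and of the paths attached to $v$ in F6. Let $\pi_k(y)$ be a node common to all $\hat T_v$ with $v\in C_y^k$, and let $t_k$ be a centroid of $\pi_k$. For a subtree $J$, let $\nu_k(J)$ count the vertices $v$ of layer $k$ for which $\hat T_v$ intersects $J$. Lemma \ref{lm:shadow} gives
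\begin{equation}\label{eq:shadow}
|\{y:[\pi_k(y),t_k]\cap J\ne\emptyset\}|\le 2\nu_k(J)/h .
\end{equation}

\begin{lemma}\label{lm:glue}
Let $H$ be any graph. Let $K\subseteq V(H)$ and $A'\subseteq A$ have equal size, and let $H'$ be the union of $H$ and $\Gamma$ with $K$ and $A'$ identified. Then
\[
c(\Gamma)\le c(H')-c(H+K)+\tbinom{|K|}2\le c(\Gamma+A').
\]
\end{lemma}
\begin{proof}
Optimal triangulations of $H+K$ and $\Gamma+A'$, glued along their common clique, form a triangulation of $H'$. This is the upper bound.

Take an optimal model of $H'$. At least $c(\Gamma)$ meeting pairs lie inside $\Gamma$. Keep only the vertices of $H$, and enlarge the subtree of each $a_y\in A'$ by $\hat T_{b_y^1}\cup[\pi_1(y),t_1]$. This gives a model of $H+K$.

Let $x\in V(H)\setminus K$. By \eqref{eq:shadow}, the number of rungs that $x$ newly meets is at most $\nu_1(T_x)$ plus the number of trees $\hat T_{b_y^1}$ that intersect $T_x$. This is at most the number of vertices of $\Gamma-A$ that $x$ met before. So the new model has at most $c(H')-c(\Gamma)$ meeting pairs that are not inside $K$.
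\end{proof}

The replacement is therefore exact if $A'$ is a clique in some optimal triangulation of $\Gamma$. We cannot name such a set, but there is one that omits only a small fraction of the rungs.

\begin{lemma}\label{lm:rungs}
Let $m$ be large in terms of $d$. There is a set $W\subseteq A$ with $|W|\le5m/h$ and $c(\Gamma+(A\setminus W))=c(\Gamma)$. Moreover, $c(\Gamma+A)\le c(\Gamma)+5m^2/h$.
\end{lemma}
\begin{proof}
Take an optimal model of $\Gamma$. Unions over branch sets give a model of $\Lambda$ with, say, $c'$ meeting pairs. By Lemma \ref{lm:refine},
\begin{equation}\label{eq:near}
c(\Lambda)\le c'\le c(\Gamma)\le c(\Lambda)+O_d(m).
\end{equation}
Let $R_y$ be the subtree of $a_y$ in this model of $\Lambda$. It contains $\pi_1(y)$ and $\pi_2(y)$. In the same model, let $\kappa$ count the meeting pairs between the two layers, and let $\mu$ count the pairs of rungs that do not meet.

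We first show that $\kappa$ is small, by pulling the layers apart. Take copies $T^1,T^2$ of $T$, and join the copy of $t_2$ in $T^1$ to the copy of $t_1$ in $T^2$. Place the subtrees of layer $k$ in $T^k$. Give $a_y$ the path from $\pi_1(y)$ in $T^1$ to $\pi_2(y)$ in $T^2$. This is a model of $\Lambda+A$ in which the layers do not meet.

The part of the new subtree of $a_y$ in $T^1$ is $[\pi_1(y),t_2]\subseteq R_y\cup[\pi_2(y),t_2]$. By \eqref{eq:shadow}, a vertex $v$ of layer $1$ newly meets at most $2\nu_2(\hat T_v)/h$ rungs. Over layer $1$ this sums to $2\kappa/h$, and the same holds for layer $2$. Hence
\begin{equation}\label{eq:apart}
c(\Lambda)\le c(\Lambda+A)\le c'-\kappa+4\kappa/h+\mu\le c(\Lambda)+O_d(m)-\kappa/2+\mu .
\end{equation}
As $\mu\le m^2/2$, we get $\kappa\le4m^2$ for large $m$.

Next we find a tree edge that nearly separates the layers. Every node $u$ has $\nu_1(u)\nu_2(u)\le\kappa\le4m^2$. By \eqref{eq:shadow}, $\nu_k(t_k)\ge hm/2\ge5m$. So $\nu_2(t_1)<2m<\nu_2(t_2)$. On the path from $t_1$ to $t_2$ there are therefore consecutive nodes $u,u'$ with $\nu_2(u)\le2m<\nu_2(u')$, and then $\nu_1(u')\le2m$.

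The side of the edge $uu'$ containing $u$ lies in one component of $T-t_2$. So at most $m/2$ vertices $y$ have $\pi_2(y)$ on that side. Every edge of $Y$ leaving this set is counted by $\nu_2(u)$, so by E1 the set has size at most $2m/h$. Likewise, at most $2m/h$ vertices have $\pi_1(y)$ on the side of $u'$. Call the remaining vertices \emph{regular}. For these, $u\in[\pi_1(y),\pi_2(y)]\subseteq R_y$. Thus $\mu\le4m^2/h$. Since $c(\Gamma+A)\le c(\Lambda+A)+O_d(m)$, inequality \eqref{eq:apart} proves the second claim.

Finally, suppose that $y$ is regular but $u\notin T_{a_y}$ in the original model. For some $k$, the node $u$ lies on the path from $T_{a_y}$ to $\pi_k(y)$. Both $\hat T_{b_y^k}$ and $\hat T_{\bar b_y^k}$ intersect $T_{a_y}$ and contain $\pi_k(y)$, so both contain $u$. The bag of $u$ then has two vertices from the branch set of $a_y$.

If this happens for $\ell$ vertices $y$, contraction loses at least $\binom\ell2$ meeting pairs. By \eqref{eq:near}, $\ell=O_d(\sqrt m)$, which is at most $m/h$ for large $m$. So the bag of $u$ in our optimal model contains all but at most $5m/h$ rungs.
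\end{proof}

Let $Y$ be the first graph of the sequence with $m\ge2\max_i|K_i|$. Sizes in the sequence double, so $m=O(p)$ with an absolute constant once $n$ is large in terms of $d$.
\begin{enumerate}[label=F\arabic*.,start=7]
\item Given $W\subseteq A$ with $|W|\le m/2$, add three copies of $\Gamma$ to $G$. Identify $K_i$ with the first $|K_i|$ rungs of $A\setminus W$ in copy $i$, in any fixed order. Expand the cliques of F1--F3 and the triangles of F6. Call the result $F(\varphi,W)$.
\end{enumerate}
An element of $E(D)$ lies in at most three expanded cliques. A member of $K_i$ lies in one clique of $G$ and two triangles. Unused rungs, layer vertices and $b$-vertices lie in two expanded cliques each. So $F(\varphi,W)$ has maximum degree three, and it has $O_d(p)$ vertices.

Step F7 expands $O(p)$ cliques whose sizes are bounded independently of $d$. Put $\Delta=3c(\Gamma)-\sum_i\binom{|K_i|}2$. Three applications of Lemma \ref{lm:glue} and one of Lemma \ref{lm:refine} give
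\begin{equation}\label{eq:main}
0\le c(F(\varphi,W))-c(G')-\Delta\le3\big(c(\Gamma+(A\setminus W))-c(\Gamma)\big)+O(p).
\end{equation}
It matters below that the constant in the last term does not depend on $d$.

\begin{theorem}\label{th:fill}
The minimum fill-in problem for subcubic moral graphs is NP-complete. Under ETH there is an $\varepsilon>0$ such that it cannot be solved in time $O(2^{\varepsilon N})$.
\end{theorem}
\begin{proof}
A triangulation certifies membership in NP. By Lemma \ref{lm:moral} it suffices to prove both hardness claims for deciding whether $c(F)$ is at most a given number, where $F$ has maximum degree three.

\emph{The time bound.} Put $p=M_0n$, and let $\operatorname{val}(\varphi)$ be the minimum of $c(F(\varphi,W))$ over all $W$ of size $\lfloor5m/h\rfloor$. For fixed $d$, the number $c_0=c_1+c_2+\Delta$ depends only on $n$. By Lemma \ref{lm:core}, Lemma \ref{lm:rungs} and \eqref{eq:main}, there is an absolute integer $C$ such that
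\[
\operatorname{val}(\varphi)\ge c_0+p\,\df(\varphi)/12\ \text{ always},\qquad
\operatorname{val}(\varphi)\le c_0+Cp\ \text{ if }\df(\varphi)=0.
\]
Given $\psi$ with $L$ clauses, let $\varphi$ consist of $25C$ disjoint copies of the instance from Lemma \ref{lm:source}. Let $\varphi_0$ be a solvable instance with the same $n$, for example $n/3$ disjoint equations each repeated three times.

If $\psi$ is satisfiable, then $\operatorname{val}(\varphi)\le c_0+Cp\le\operatorname{val}(\varphi_0)+Cp$. Otherwise $\operatorname{val}(\varphi)>c_0+2Cp\ge\operatorname{val}(\varphi_0)+Cp$. So the two values decide $\psi$, and $c_0$ need not be known.

Let $s$ be the constant given by ETH. For large $L$ we have $m=O(L)$ with a constant independent of $d$. The number of sets $W$ is at most $(eh/5)^{5m/h}$. Fix $d$ so large that this is at most $2^{sL/3}$ for all large $L$. Each graph involved then has at most $\beta L$ vertices after Lemma \ref{lm:moral} is applied, for some constant $\beta$. Its cost can be found with polynomially many decision queries. An algorithm with $\varepsilon=s/(3\beta)$ would therefore decide $\psi$ in time $2^{2sL/3}L^{O(1)}$, contrary to ETH.

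\emph{NP-hardness.} Start from a gap formula, so that $\df(\varphi)$ is $0$ or $\Omega(n)$. Put $p=Mn$ for a large constant $M\ge M_0$. By Lemma \ref{lm:core} there is a constant $C'$ such that $c(G')\le c_1+C'n^2$ in the first case and $c(G')\ge c_1+(C'+1)n^2$ in the second. Here $c_1$ is explicit, but we also need an estimate of $\Delta$.

Write $\Lambda_m$ for the graph $\Lambda$ built from the expander on $m$ vertices. The next expander is a $2$-lift, so there is a two-to-one map from $\Lambda_{2m}$ to $\Lambda_m$ that preserves adjacency. Giving each vertex the subtree of its image shows that $c(\Lambda_{2m})\le4c(\Lambda_m)+|V(\Lambda_m)|$. Hence $(c(\Lambda_m)+|V(\Lambda_m)|/2)/m^2$ is non-increasing, and it converges.

By \eqref{eq:near}, $c(\Gamma)/m^2$ has the same limit. So for each $d$ there is a rational constant $\rho$ with $|c(\Gamma)-\rho m^2|\le m^2/h$ for all large $m$. This one constant is built into the reduction. Put $\tilde\Delta=3\rho m^2-\sum_i\binom{|K_i|}2$.

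Output $F=F(\varphi,\emptyset)$. By Lemma \ref{lm:rungs} and \eqref{eq:main},
\[
|c(F)-c(G')-\tilde\Delta|\le18m^2/h+O(p).
\]
Since $m=O(Mn)$, we can fix $d$ so that this is below $n^2/3$ for large $n$. Then $\psi$ is satisfiable if and only if $c(F)\le c_1+\tilde\Delta+(C'+\frac12)n^2$.
\end{proof}

\subsection{Treewidth}

The graph $\Gamma$ is of no use here, because its treewidth is far larger than the clique it replaces. We need a replacement whose width is less than $3/2$ times the size of that clique. Fix any admissible $d$, which is now an absolute constant. Let $Y$ be the first graph of the sequence with $m\ge2000n$.
\begin{enumerate}[label=T\arabic*.]
\item Form $X$ by replacing each vertex of $Y$ by a clique of four copies, and each edge by all edges between the two cliques. \emph{Mark} three copies of each vertex.
\item Fix an order of $E(X)$. Replace each vertex $x$ by a path that starts with a \emph{head} and continues with vertices $x_e$, one for each edge $e$ at $x$, in the fixed order. For each edge $e=xx'$ join $x_e$ to $x'_e$. Call this graph $R$. A head is marked if its vertex is.
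\end{enumerate}
The graph $R$ has $O(m)$ vertices and maximum degree three. Its $4m$ heads have degree one.

\begin{lemma}\label{lm:linked}
The graph $R$ has a model with $O(m)$ bags of size at most $4m+2$, one of which is the set of heads. In every model of $R$ there are a node $t$ and $3m$ disjoint connected sets, one containing each marked head, that all intersect the bag of $t$.
\end{lemma}
\begin{proof}
Start with the bag of heads. For each edge $e=xx'$ in order, add $x_e$ and $x'_e$, and then drop their predecessors on the two paths. This gives the required model.

Any model of $R$ gives a model of $X$ by contracting the paths. Call a connected set in $X$ \emph{large} if it has copies of at least $m/20$ vertices of $Y$. By E2, any two large sets intersect or are joined by an edge. By the Helly property some bag $B$, at a node $t$, intersects all large sets.

It suffices to find $3m$ disjoint paths in $X$ from the marked vertices to $B$, since these correspond to the required sets in $R$. By Menger's theorem it is enough to show the following: if $|Z|<3m$, then $X-Z$ contains a large set with a marked vertex.

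Let $V_0$ be the set of vertices of $Y$ with all four copies in $Z$. Then $Y-V_0$ has more than $m/4$ vertices. It has a component $V_1$ with at least $m/20$ vertices. Otherwise some union of components would have size between $m/20$ and $m/10$, and this union and the remaining components would violate E2.

By E2 again, the set $V_2=V(Y)\setminus(V_0\cup V_1)$ has fewer than $m/20$ vertices. Its outside neighbours lie in $V_0$, so $|V_0|\ge3|V_2|$ by E3. The copies of $V_1$ outside $Z$ form a large set. If none of them were marked, then
\[
|Z|\ge3|V_1|+4|V_0|=3m-3|V_2|+|V_0|\ge3m,
\]
which is a contradiction.
\end{proof}

In the rest of the paper $p=\lfloor(3m-99n)/2\rfloor$, so that $3p\ge4.4m$.
\begin{enumerate}[label=T\arabic*.,start=3]
\item Take the graph of F1 and three copies $R_0,R_1,R_2$ of $R$. Identify the elements of $E(D)$ of colour $i$ with distinct marked heads of $R_i$. For each pair $i\ne j$, identify $p$ further marked heads of $R_i$ with $p$ further marked heads of $R_j$. Call these $3p$ vertices \emph{shared}, and call the graph $H$.
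\item Expand the cliques of F1, and apply Lemma \ref{lm:moral}. Call the result $H^*$.
\end{enumerate}
There are enough marked heads because $2p+99n\le3m$. After the expansion, an element of $E(D)$ has one edge in its copy of $R$ and at most two others, so Lemma \ref{lm:moral} applies. Thus $H^*$ is a subcubic moral graph with $O(n)$ vertices. Let $\tau$ be the least size of the complement of a stable set of $D$.

\begin{lemma}\label{lm:width}
Every model of $H^*$ has a bag of size at least $3p+\tau$. Some model has one bag of size $3p+\tau$ and $O(m)$ other bags, each of size at most $4.1m$.
\end{lemma}
\begin{proof}
By Lemma \ref{lm:refine} it suffices to prove both claims for $H$.

Given a model of $H$, apply Lemma \ref{lm:linked} to each $R_i$ to obtain a node $t_i$ and connected sets. Let $t$ be the median of the three nodes. For each $v$ that is shared or in $E(D)$, let $Q_v$ be the union of its one or two connected sets. The sets $Q_v$ are connected and pairwise disjoint.

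If $v$ is shared by $R_i$ and $R_j$, then $Q_v$ intersects the bags of $t_i$ and $t_j$, and hence the bag of $t$. If $v,v'\in E(D)$ have different colours and share a site, the same argument applies to the connected set $Q_v\cup Q_{v'}$. So the edges $v$ of $D$ for which $Q_v$ avoids the bag of $t$ form a stable set. The bag of $t$ therefore has at least $3p+\tau$ vertices.

For the second claim, let $S$ be the complement of a largest stable set. Take a central bag consisting of $S$ and the shared vertices. Attach three bags to it, where the $i$th consists of $S$ and all heads of $R_i$. These have size at most $4m+99n\le4.1m$. The edges outside $S$ at any one site have a single colour, so each clique of F1 lies in one of these three bags. To the $i$th of them attach the model of $R_i$ from Lemma \ref{lm:linked}, at its bag of heads.
\end{proof}

\begin{theorem}\label{th:tw}
The treewidth problem for subcubic moral graphs is NP-complete. Under ETH there is an $\varepsilon>0$ such that it cannot be solved in time $O(2^{\varepsilon N})$.
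\end{theorem}
\begin{proof}
The maximal cliques of a triangulation can be listed in polynomial time, so the problem is in NP. By Lemma \ref{lm:width}, the treewidth of $H^*$ is $3p+\tau-1$. By Lemmas \ref{lm:source} and \ref{lm:stable}, $\tau\le51n$ if and only if $\psi$ is satisfiable. The graph $H^*$ is built in polynomial time and has $O(L)$ vertices. Both claims follow.
\end{proof}

\subsection{Total states}

In general, treewidth determines the total number of states only up to a factor of $N$, which is too coarse to detect a difference of one in $\tau$. In $H^*$, however, a single clique carries almost all the states.

\begin{lemma}\label{lm:states}
For large $n$, the minimum total number of states over the triangulations of $H^*$ is at least $2^{3p+\tau}$ and less than $2^{3p+\tau+1}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lm:width}, every triangulation has a clique of size $3p+\tau$. In the model given by that lemma every maximal clique is a bag, so the total is at most $2^{3p+\tau}+O(m)\,2^{4.1m}$. Since $3p\ge4.4m$, the second term is smaller than the first for large $n$.
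\end{proof}

\begin{theorem}\label{th:states}
The total states problem for subcubic moral graphs with binary variables is NP-complete. Under ETH there is an $\varepsilon>0$ such that it cannot be solved in time $O(2^{\varepsilon N})$. For some $\varepsilon'>0$, it is NP-hard to approximate the optimum within a factor $2^{\varepsilon'N}$.
\end{theorem}
\begin{proof}
The total of a given triangulation has $O(N)$ bits and can be computed in polynomial time, so the problem is in NP. Put $\delta=2^{3p+51n+1}-1$. By Lemmas \ref{lm:source}, \ref{lm:stable} and \ref{lm:states}, the optimum for $H^*$ is at most $\delta$ if and only if $\psi$ is satisfiable. As $N=O(L)$, the first two claims follow.

For an unsatisfiable gap formula, $\tau\ge51n+\df(\varphi)/6=51n+\Omega(N)$. The optimum then exceeds $\delta$ by a factor $2^{\Omega(N)}$.
\end{proof}

\section{Conclusion}

Sparsity does not make it easy to find the best junction tree of a Bayesian network. For each of the three criteria, the problem is NP-complete with binary variables, at most two parents per variable and a moral graph of maximum degree three. Under ETH its complexity on these networks is $2^{\Theta(N)}$, as it is on arbitrary graphs. The constants in our exponents are very small, and the best base of the exponential remains unknown for all three criteria.

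\end{document}
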